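# Offline-Weight Thresholds for Average-Cost Critics Trained on Mixed Offline-Online Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fused-CPRO, a recent policy reuse method, trains its temporal-difference (TD) critic on a mixture of online and offline transitions and sends the offline weight to zero. We determine how large this weight can remain. We consider a fixed policy with known average cost, a realizable linear critic with on-policy stability margin $\kappa$, and independent transitions of the target dynamics. The offline weight and a bound on the offline density ratio combine into one distortion $\delta$. For arbitrary offline laws, TD is stable on every instance when $\delta<\sqrt{\kappa/2}$. When $\delta>\sqrt{\kappa/2}$, no estimator that receives the transitions without labels of origin is uniformly consistent. Even with one feature, finding the sign of the derivative with respect to a reuse probability then takes a number of samples exponential in the mixing time. For stationary laws of old policies, the TD threshold is exactly $\sqrt\kappa$ when $\kappa\le1/4$, and the threshold of the best estimator without labels lies between $\sqrt{2\kappa}/(1+\sqrt{2\kappa})$ and $\sqrt{2\kappa}$. With discount $\gamma$, arbitrary offline laws and no margin assumption, the TD threshold is exactly $\sqrt{1-\gamma^2}$.

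**Index Terms.** Policy reuse, offline data, temporal-difference learning, average cost, minimax lower bounds.

## I. Introduction

Online interaction is expensive in wireless resource allocation, while logs from earlier controllers are often plentiful. The Fused-CPRO algorithm of Liu, Zhou and Wang [1] adds such logs to the constrained actor-critic method of [2]. It acts with a mixture of a learnable policy and frozen old policies. Its critic gives weight $\xi_t$ to offline transitions and weight $1-\xi_t$ to online ones.

The analysis in [1] assumes that on-policy TD has a stability margin, as in [3], and treats the offline term as a bounded disturbance. Its critic bound therefore needs $\xi_t\to0$. Some restriction is necessary, because off-policy TD can diverge [4], [5]. Two questions remain. How large can a constant offline weight be? Could a different critic, given the same mixture, tolerate more?

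We study both questions at a fixed policy, which is the problem to which [1] reduces its critic analysis. Suppose the offline law is at most $B$ times the on-policy law. The answers depend on $\xi$ and $B$ only through the *distortion*

$$\delta=\frac{\xi B}{2(1-\xi)+\xi B},\qquad\text{equivalently}\qquad \xi=\frac{2\delta}{2\delta+B(1-\delta)}.\tag{1}$$

Our contributions, for a realizable linear critic with margin $\kappa$, known average cost and independent transitions of the target dynamics, are as follows.

- **Exact thresholds for the TD critic:** The threshold on $\delta$ is $\sqrt{\kappa/2}$ for arbitrary offline laws. It is $\sqrt\kappa$ for stationary laws of old policies, provided $\kappa\le1/4$. A direct perturbation bound gives only $\kappa/2$.

- **A matching limit for all estimators on the mixture:** For arbitrary offline laws, no estimator without labels of origin tolerates more distortion than TD. The proof turns an instance on which the TD equation is nearly singular into a family of statistically indistinguishable instances.

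- **The possible gain for data from old policies:** A critic with a second instrument raises the threshold by a factor that tends to $\sqrt2$ as $\kappa\to0$. No estimator without labels gains more than $\sqrt2$.

Section II gives the model. Section III describes two critics and discusses earlier work. Section IV states the results, Section V evaluates them numerically, and Section VI concludes. The appendices contain the full proofs.

## II. Mixed-Data Critic Formulation

### A. Average-Cost Policy Evaluation

Fix a Markov decision process (MDP) with kernel $P$ and one cost function $C$, with $|C|\le1$. This may be the objective cost or a constraint cost. Fix a policy $\pi$, such as the current reuse mixture, with stationary law $\sigma$ on pairs $z=(s,a)$. The average cost is $J=\mathbb E_\sigma C$.

A transition from $z$ draws $s'\sim P(\cdot\mid z)$ and $a'\sim\pi(\cdot\mid s')$, and we write $z'=(s',a')$. The critic estimates a solution of

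$$Q(z)=C(z)-J+\mathbb E[Q(z')\mid z].\tag{2}$$

We use $\mathbb E$ for transitions with $z\sim\sigma$, and $\|\cdot\|$ for the corresponding $L^2$ norm. The spaces may be continuous. Our examples are finite, with action sets that depend on the state.

The critic class is

$$f_{\boldsymbol\omega}(z)=f_{\mathbf 0}(z)+\boldsymbol\omega^{T}\boldsymbol\phi(z),\qquad \|\boldsymbol\omega\|_2\le1,$$

where $|f_{\mathbf 0}|\le1$, $\|\boldsymbol\phi\|_2\le1$, and the dimension is arbitrary. Up to scaling, this is the form of the locally linearized network class in [1].

### B. Mixed Offline-Online Data

Offline pairs have law $\nu$ and move according to the same kernel $P$. For a constant weight $\xi\in(0,1)$, the mixed law is

$$\mu=(1-\xi)\sigma+\xi\nu .$$

We write $\mathbb E_\mu$ for transitions with $z\sim\mu$. We call $\nu$ *policy-generated* if it is a mixture of stationary laws of policies in this MDP. Long runs of old policies give such laws. Short episodes or filtered logs need not.

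A *pooled estimator* knows $\pi$, $C$, $J$, the critic class and all scalar parameters. It receives $n$ independent transitions with $z\sim\mu$, is not told which are offline, and returns any function $\hat f$.

## III. Critic Algorithms

Define the TD error $e_{\boldsymbol\omega}=f_{\boldsymbol\omega}(z)-C(z)+J-f_{\boldsymbol\omega}(z')$.

### A. TD Critic

Start from $\boldsymbol\omega_0=\mathbf 0$ and use one fresh transition per step:

$$\boldsymbol\omega_{t+1}=\Pi\big(\boldsymbol\omega_t-\eta\,e_{\boldsymbol\omega_t}\boldsymbol\phi(z)\big),\qquad \eta=\frac1{6\sqrt n}.\tag{3}$$

Here $\Pi$ projects onto the unit ball. The output is $\bar{\boldsymbol\omega}=n^{-1}\sum_{t<n}\boldsymbol\omega_t$. The mean direction is that of the linearized critic of [1] with the exact average cost. Its matrix is

$$\mathbf A_\xi=\mathbb E_\mu\big[\boldsymbol\phi(z)(\boldsymbol\phi(z)-\boldsymbol\phi(z'))^T\big].$$

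### B. Two-Instrument Critic

Let $\bar{\boldsymbol\phi}(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}\boldsymbol\phi(s,a)$ and stack the vector $\boldsymbol\psi=\big(\boldsymbol\phi;\tfrac12(\boldsymbol\phi-\bar{\boldsymbol\phi})\big)$. With $\hat{\mathbb E}$ denoting the sample mean, set

$$\hat{\boldsymbol\omega}\in\arg\min_{\|\boldsymbol\omega\|_2\le1}\big\|\hat{\mathbb E}[e_{\boldsymbol\omega}\boldsymbol\psi(z)]\big\|_2 .\tag{4}$$

This convex problem extends least-squares TD [6] by the method of moments [7].

### C. Relation to Prior Off-Policy Evaluation Results

Kolter [8] gives a matrix inequality on the sampling law under which off-policy TD behaves well. Perdomo et al. [9] and Amortila et al. [10] analyze linear estimators through quantities that depend on the features and the dynamics.

The closest sufficient condition stated in terms of distribution shift is for discounted problems [11], [9]. It requires $\gamma^2$ times the ratio of next-pair to current-pair feature covariance to be below one. Our density bound guarantees this when $\delta<(1-\gamma^2)/(1+\gamma^2)$. Proposition 1 replaces that range by the sharp range $\delta<\sqrt{1-\gamma^2}$.

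On the negative side, Foster et al. [12] show that concentrability and realizability do not suffice for offline learning. Jia et al. [13] relate this to state aggregation and prove hardness for data generated by a policy. Amortila et al. [14] use state aliasing to bound approximation factors from below. These results do not locate a critical density ratio. We take the device of hiding states by random names from [12], [13]. The superposition of scaled instances and the ladders in Appendix D are what give the exact constant.

Lemma 1(a) is an instance of Gustafson's operator-angle argument [15]. The passage from stability to a finite-time TD bound follows Bhandari et al. [16].

## IV. Threshold and Performance Analysis

### A. Key Assumptions and Technical Challenges

For a function $f$ of $z$, let $V(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}f(s,a)$. Along a transition, write

$$V=V(s),\qquad V'=V(s'),\qquad A=f(z)-V,\qquad D=f(z)-V'.$$

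**Assumption 1 (Critic class).**

1. *Representability:* Some $Q=f_{\boldsymbol\omega^\star}$ in the class solves (2).
2. *On-policy margin:* For some $\kappa\in(0,2)$, every $f=\mathbf b^T\boldsymbol\phi$ satisfies $\mathbb E[fD]\ge\kappa\|f\|^2$.

**Assumption 2 (Offline law).** For some $B>1$, we have $\nu\le B\sigma$.

Assumption 1 is a scale-free form of [1, Assumption 3]. The eigenvalue margin $\varsigma$ assumed there gives $\kappa=\varsigma/2$ in our normalization.

Under Assumption 2, the density $w=d\mu/d\sigma$ lies in $[1-\xi,\,1-\xi+\xi B]$. Hence

$$w=w_0(1+\delta u),\qquad |u|\le1,\qquad w_0=1-\xi+\xi B/2.\tag{5}$$

There are two difficulties. First, policy-generated laws conserve flow between states, and this changes the threshold. Second, divergence of TD says nothing about other estimators, which may test the Bellman equation against nonlinear functions of the features. A converse must defeat all such tests while giving up almost none of the margin.

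### B. Stability of the TD Critic

**Lemma 1 (Mixed-data inequalities).** Let Assumptions 1 and 2 hold and let $f=\mathbf b^T\boldsymbol\phi$.

(a) If $\delta<\sqrt{\kappa/2}$, then $\mathbb E_\mu[fD]\ge m_1\|f\|^2$, where $m_1=w_0(\kappa-\delta\sqrt{2\kappa})$.

(b) If $\nu$ is policy-generated and $\delta\le1/2$, then $\mathbb E_\mu[fD]\ge m_2\|f\|^2$, where $m_2=w_0(\kappa-\delta^2)/2$.

(c) If $\nu$ is policy-generated and $\delta<\sqrt{2\kappa}/(1+\sqrt{2\kappa})$, then

$$|\mathbb E_\mu[fD]|+\tfrac12|\mathbb E_\mu[AD]|\ge m_3\|f\|^2,\qquad m_3=w_0\kappa\Big(1-\delta-\frac{\delta}{\sqrt{2\kappa}}\Big)>0.$$

*Proof sketch.* A direction with small margin also has small $D$, so reweighting changes it little. Flow conservation gives one more identity, which yields a sum-of-squares certificate in (b) and links $A$ to $D$ in (c). See Appendix A.

**Theorem 1 (Thresholds of the TD critic).** Consider instances satisfying Assumptions 1 and 2, in one of two cases:

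- The offline law is arbitrary. Put $\delta^\star=\sqrt{\kappa/2}$ and $m=m_1$.
- The offline law is policy-generated and $\kappa\le1/4$. Put $\delta^\star=\sqrt\kappa$ and $m=m_2$.

If $\delta<\delta^\star$, then on every instance the expected value of $\|f_{\bar{\boldsymbol\omega}}-Q\|^2$ is at most $6/(m\sqrt n)$.

If $\delta>\delta^\star$, there is a finite ergodic instance with one feature and $\mathbf A_\xi<0$. On it $\omega^\star=1/2$, but the projected mean TD recursion started at $0$ converges to $-1$.

*Proof sketch.* The bound follows from Lemma 1 (Appendix B). In the first unstable instance, the feature rises and then falls geometrically along a path, and the offline law favors the rising part. In the second, the old policy favors one of two actions with similar features (Appendix C).

### C. Accuracy of the Two-Instrument Critic

**Lemma 2 (Finite-time bound).** Under the hypotheses of Lemma 1(c), the expected value of $\|f_{\hat{\boldsymbol\omega}}-Q\|^2$ is at most $48/(m_3\sqrt n)$.

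*Proof sketch.* Lemma 1(c) bounds the error by the population moments, and the sample moments converge uniformly. See Appendix B.

For $\kappa\le1/12$, this range of $\delta$ is strictly larger than that of TD.

### D. A Limit for Every Pooled Estimator

The mixing time is the first time at which the chain is within $1/4$ of stationarity in total variation from every start.

**Theorem 2 (Impossibility above the threshold).** Fix $\kappa,\xi,B$ with $\delta>\sqrt{\kappa/2}$. There are constants $c_1,c_2>0$, depending only on these parameters, with the following property. For every $n\ge2$ there is a finite family of finite instances satisfying Assumptions 1 and 2 such that:

1. All instances share $\pi$, $C$, $J=0$ and a critic class with one feature. Their mixing times under $\pi$ are at most $c_2\log n$.

2. Every pooled estimator with $n$ samples satisfies, on some instance and with probability at least $2/5$,
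$$\min_{y\in\mathbb R}\|\hat f-Q-y\|^2\ge c_1.$$

3. There are known policies with $\pi=(\pi_0+\pi_1)/2$ for which the average cost of $(1-\rho)\pi_0+\rho\pi_1$ has a derivative of magnitude at least $c_1$ at $\rho=1/2$. Every rule using the same information gets its sign wrong, on some instance, with probability at least $2/5$.

If $\delta>\sqrt{2\kappa}$, then $\nu$ can be taken to be the unique stationary law of one old policy that is known to the estimator.

*Proof sketch.* Start from an instance with $\mathbb E_\mu[fD]\approx0$. Superpose copies in which $f$ is multiplied by $t$ and mass by $t^{-2}$. This preserves the margin and makes the conditional mean of $D$ nearly vanish at most feature values. Small ladders cancel the remainder, up to an error exponentially small in their depth. Once states with equal features receive random names, the data cannot separate $Q=C+\theta f$ from $Q=C-\theta f$. Appendix D gives the details.

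Table I collects the results. We make no claim when $\delta$ equals a threshold.

**Table I. Thresholds on the distortion $\delta$.**

| Offline law | TD critic | Best pooled estimator |
|---|---|---|
| Arbitrary | $\sqrt{\kappa/2}$ | $\sqrt{\kappa/2}$ |
| Policy-generated | $\sqrt\kappa$, for $\kappa\le1/4$ | between $\frac{\sqrt{2\kappa}}{1+\sqrt{2\kappa}}$ and $\sqrt{2\kappa}$ |

**Remark 1 (Scope of the converse).** Theorem 2 covers least-squares TD, gradient TD and fitted evaluation when they are run on independent draws from the mixture. It does not cover methods that use whole trajectories or labels of origin. A method with labels can discard the offline data. The hard instances also satisfy the eigenvalue condition of [1] with some $\varsigma>0$ independent of $n$, although $\varsigma$ may be much smaller than $2\kappa$.

**Remark 2 (Scope of the positive results).** We do not prove convergence of the joint actor-critic recursion at constant $\xi$. That would require, among other things, estimating $J$ from online data alone, since the mixed average used in [1] would stay biased. Offline data from different dynamics would add a further bias.

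### E. Discounted Critics

Discounting supplies its own margin, so the threshold does not depend on the features.

**Proposition 1 (Discounted TD).** Let $\gamma\in(0,1)$ and impose only Assumption 2. If $\delta<\sqrt{1-\gamma^2}$, every $f\in L^2(\sigma)$ satisfies

$$\mathbb E_\mu\big[f(z)(f(z)-\gamma f(z'))\big]\ge w_0(1-\gamma)\Big(1-\frac{\delta}{\sqrt{1-\gamma^2}}\Big)\|f\|^2 .$$

If $\delta>\sqrt{1-\gamma^2}$, the left side is negative for some finite ergodic instance and some $f$. Discounted TD with this single feature is then unstable.

The proof is in Appendix E.

## V. Numerical Illustration

Table II converts the thresholds into offline weights through (1). These are evaluations of the formulas, not simulations. The perturbation column uses only $\|D\|\le2\|f\|$, which gives $\delta<\kappa/2$.

**Table II. Offline-weight thresholds for $B=4$.**

| $\kappa$ | Perturbation bound | Arbitrary law, TD or best | Old policies, TD | Old policies, best |
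|---|---|---|---|---|
| 0.02 | 0.0050 | 0.0526 | 0.0761 | 0.0909 to 0.1111 |
| 0.0002 | 0.00005 | 0.0050 | 0.0071 | 0.0099 to 0.0101 |

Instability already occurs with one state. Take two actions with $\pi=(0.55,0.45)$ and $\phi=(9/11,1)$, so that $\kappa=0.01$. Let the old policy always choose the first action. Then

$$\mathbf A_\xi=\frac{9}{1100}(1-\xi)-\frac{81}{1210}\,\xi .$$

This changes sign at $\xi=11/101$, which is the weight given by (1) for $\delta=\sqrt\kappa$ and $B=1/0.55$.

## VI. Conclusion

In our fixed-policy model, the offline weight of a linear TD critic need not vanish. For small $\kappa$ it can stay at a constant of order $\sqrt\kappa/B$, and we have found the exact value. For arbitrary offline laws, no pooled estimator tolerates more. For stationary data from old policies, a second instrument gains a factor approaching $\sqrt2$, which is asymptotically the most possible. The exact threshold of the best estimator in that case remains open at fixed $\kappa$.

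## Appendix A: Proof of Lemma 1

The definition of $V$ and stationarity give

$$\mathbb E[VA]=0,\qquad \mathbb E[V'^2-V^2]=0.\tag{6}$$

Since $2fD=f^2-V'^2+D^2$, it follows that

$$k:=\mathbb E[fD]=\tfrac12\big(\|A\|^2+\|D\|^2\big).\tag{7}$$

If $\nu$ is policy-generated, then $s$ and $s'$ have the same law under $\mu$. By (5) and (6),

$$\mathbb E[u(V'^2-V^2)]=0.\tag{8}$$

The case $\|f\|=0$ is trivial, so normalize $\|f\|=1$. Then $k\ge\kappa$. Put $v=1+\delta u$, $M_1=\mathbb E[vfD]$ and $M_2=\mathbb E[vAD]$.

**Part (a).** By Cauchy–Schwarz and (7),

$$M_1\ge k-\delta\sqrt{2k}\ge k\big(1-\delta\sqrt{2/\kappa}\big)\ge\kappa-\delta\sqrt{2\kappa}.$$

**Part (b).** For real $x$, define

$$S(x)=x fD-\tfrac12(fD-\delta^2f^2)-\tfrac12VA+\frac{x-2\delta^2}{4(1-\delta^2)}(V'^2-V^2).$$

At $x=1\pm\delta$ we have

$$\frac{x-2\delta^2}{4(1-\delta^2)}=\frac{2x-1}{4x},\qquad x-\frac{1-\delta^2}{2}=\frac{x^2}{2}.$$

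Expanding in $f,V,V'$ shows that at these two points

$$S(x)=\frac{(V-xf)^2+(2x-1)(V'-xf)^2}{4x}.$$

This is nonnegative because $\delta\le1/2$. As $S$ is affine in $x$, we get $S(v)\ge0$ pointwise. The last two terms of $S(v)$ have mean zero by (6) and (8). Hence $M_1\ge(k-\delta^2)/2$.

**Part (c).** We have $V'^2-V^2=2f(A-D)+D^2-A^2$. Equations (7) and (8) therefore give $\mathbb E[uf(A-D)]\le k$. Thus

$$2\mathbb E[ufD]=\mathbb E[uf(A+D)]-\mathbb E[uf(A-D)]\ge-\|A+D\|-k,$$

and so

$$M_1\ge k-\tfrac12\delta k-\tfrac12\delta\|A+D\|.\tag{9}$$

Also,

$$\|A+D\|^2=2k+2M_2-2\delta\,\mathbb E[uAD]\le2k+2\delta k+2|M_2|.$$

By concavity of the square root, $\|A+D\|\le\sqrt{2k}+(\delta k+|M_2|)/\sqrt{2k}$. Substitute this in (9) and use $\delta<\sqrt{2k}$:

$$M_1+\tfrac12|M_2|\ge k\Big(1-\delta-\frac\delta{\sqrt{2k}}\Big)\ge\kappa\Big(1-\delta-\frac\delta{\sqrt{2\kappa}}\Big).$$

Multiplying each bound by $w_0$ completes the proof. ∎

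## Appendix B: Proofs of the Finite-Time Bounds

Let $f=f_{\boldsymbol\omega}-Q$. Equation (2) gives $\mathbb E[e_{\boldsymbol\omega}\mid z]=\mathbb E[D\mid z]$. In this appendix, $\mathbf E$ denotes expectation over the samples.

**Bound in Theorem 1.** The update direction in (3) has norm at most $6$. By Lemma 1, the inner product of its conditional mean with $\boldsymbol\omega_t-\boldsymbol\omega^\star$ is at least $m\|f_{\boldsymbol\omega_t}-Q\|^2$. Projection is nonexpansive, so

$$\mathbf E\|\boldsymbol\omega_{t+1}-\boldsymbol\omega^\star\|_2^2\le\mathbf E\|\boldsymbol\omega_t-\boldsymbol\omega^\star\|_2^2-2\eta m\,\mathbf E\|f_{\boldsymbol\omega_t}-Q\|^2+36\eta^2.$$

Summing and applying Jensen's inequality gives

$$\mathbf E\|f_{\bar{\boldsymbol\omega}}-Q\|^2\le\frac{1+36n\eta^2}{2\eta mn}=\frac6{m\sqrt n}.$$

**Proof of Lemma 2.** Let $G(\boldsymbol\omega)=\mathbb E_\mu[e_{\boldsymbol\omega}\boldsymbol\psi]$ and let $\hat G$ be its sample version. Each summand is affine in $\boldsymbol\omega$. Its constant term has norm at most $4\sqrt2$, and its matrix has Frobenius norm at most $2\sqrt2$. Independence gives

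$$\mathbf E\sup_{\|\boldsymbol\omega\|_2\le1}\|\hat G(\boldsymbol\omega)-G(\boldsymbol\omega)\|_2\le6\sqrt{2/n}.$$

Since $G(\boldsymbol\omega^\star)=\mathbf 0$, definition (4) yields $\mathbf E\|G(\hat{\boldsymbol\omega})\|_2\le12\sqrt{2/n}$.

Take $\mathbf b=\hat{\boldsymbol\omega}-\boldsymbol\omega^\star$, so $\|\mathbf b\|_2\le2$. Its inner products with the two blocks of $G(\hat{\boldsymbol\omega})$ are $\mathbb E_\mu[fD]$ and $\frac12\mathbb E_\mu[AD]$. Lemma 1(c) gives $m_3\|f\|^2\le2\sqrt2\,\|G(\hat{\boldsymbol\omega})\|_2$. Taking expectations proves the lemma. ∎

## Appendix C: Networks and the Unstable Instances

### A. Networks

For any $d\in(0,\delta)$ we can choose weights with

$$1-\xi<w_-<1<w_+<1-\xi+\xi B,\qquad \frac{w_+-w_-}{w_++w_-}=d.$$

A *network* is a finite strongly connected directed multigraph with a root $o$. Each edge $e$ has a flow $F(e)>0$, a weight $w(e)\in[w_-,w_+]$ and a value $f(e)$. Flow is conserved at every vertex, and edges leaving the root have value $0$. The network is *balanced* if $wF$ is also conserved.

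Read vertices as states and edges as state-action pairs, with deterministic transitions. Let $\pi$ choose edges in proportion to $F$. Then $\sigma\propto F$, $V(o)=0$ and $D(e)=f(e)-V(\text{head of }e)$. Define

$$\mathcal E=\sum_eFf^2,\qquad\mathcal A=\sum_eFfD,\qquad\mathcal A_w=\sum_ewFfD.$$

The margin is $\mathcal A/\mathcal E$, and $\mathcal A\ge0$ by (7).

**Completion.** Add two loops at the root with value $0$ and weights $w_-$ and $w_+$. Any sufficiently large total flow can be divided between them so that $\sum(w-1)F=0$. The three sums above do not change, and the chain becomes aperiodic. Now

$$\nu=(w-1+\xi)\,\sigma/\xi$$

is a probability law with $0<\nu<B\sigma$, and $\mu=w\sigma$. If the network is balanced, $\nu$ conserves flow and has full support. It is then the unique stationary law of the policy $\nu(a\mid s)$.

Vertices will be either *hubs* or *corridors*. The root is a hub, and each corridor has exactly one outgoing edge. A *passage* from one hub to another, or to itself, is a two-edge path through a new corridor. Both edges have the same flow, weight and value. The first edge of a passage therefore has $D=0$.

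### B. The Path Network

Fix $c\in(0,2)$. Take a path of unit flow from the root back to the root, passing only through corridors. Its first two edges have value $0$ and weight $1$. The remaining edges are indexed by $j=-L,\dots,L$, with

$$(f_j,w_j)=\begin{cases}\big((1+c)^j,\ w_+\big),&j<0,\\ \big((1-c)^j,\ w_-\big),&j\ge0,\end{cases}$$

where $0^0=1$. Apart from the last edge, $D=-cf$ for $j<0$ and $D=cf$ for $j\ge0$. As $L\to\infty$, the sums of $f_j^2$ over the two parts tend to $1/(c(2+c))$ and $1/(c(2-c))$. Hence

$$\frac{\mathcal A}{\mathcal E}\to\frac{c^2}2,\qquad \mathcal A_w\to\frac{(w_++w_-)(c-2d)}{4-c^2}.\tag{10}$$

### C. The Two-Action Network

Fix $c\in(0,1)$. Take one hub with two loops whose (flow, weight, value) triples are

$$\Big(\frac{1+c}2,\ w_+,\ \frac1{1+c}\Big)\quad\text{and}\quad\Big(\frac{1-c}2,\ w_-,\ \frac1{1-c}\Big).$$

Join it to the root in both directions by passages of value $0$, weight $1$ and equal flow. The network is balanced. As this joining flow tends to zero, the value $V$ at the hub tends to $1$, and

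$$\frac{\mathcal A}{\mathcal E}\to c^2,\qquad\mathcal A_w\to\frac{c(w_++w_-)(c-d)}{2(1-c^2)}.\tag{11}$$

### D. Proof of the Converse in Theorem 1

For arbitrary laws, choose $\sqrt{2\kappa}<c<2d<2\delta$ and use (10). For policy-generated laws, choose $\sqrt\kappa<c<d<\delta$ and use (11). Near either limit, $\mathcal A>\kappa\mathcal E$ and $\mathcal A_w<0$.

Complete the network and scale the values so that $|f|\le1$. Put $\phi=f$, $f_{\mathbf 0}=0$ and $C=D/2$. Then $J=0$, $Q=\phi/2$ and $\mathbf A_\xi<0$. The mean recursion

$$\omega\mapsto\Pi\big(\omega-\eta\mathbf A_\xi(\omega-\tfrac12)\big)$$

decreases from $0$ to $-1$. ∎

## Appendix D: Proof of Theorem 2

Call a network *regular* if $D=0$ on every edge leaving a hub. Define its residual at the value $x$ by

$$r(x)=\sum_{e:\,f(e)=x}w(e)F(e)D(e),\qquad q(x)=x\,r(x).$$

Then $\sum_xq(x)=\mathcal A_w$. We use two operations, both of which preserve regularity and balance.

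- *Gluing* identifies the roots of several networks. Since $V(o)=0$, the quantities $\mathcal E,\mathcal A,r,q$ add.
- *Scaling by $t\ne0$* multiplies values by $t$ and flows by $t^{-2}$. It preserves $\mathcal E$ and $\mathcal A$, and replaces $q(x)$ by $q(x/t)$.

### A. A Seed Network

For arbitrary laws, choose $d<\delta$ with $2d^2>\kappa$. Use the path network with $c=2d$, which is regular. By (10), its margin tends to $2d^2$ and $\mathcal A_w\to0$.

For policy-generated laws, choose $d<\delta$ with $d^2/2>\kappa$. Use the two-action network with $c=d$, and replace each of its loops by a passage. The result is regular and balanced. The replacement doubles $\mathcal E$ and preserves $\mathcal A$ and $\mathcal A_w$. By (11), the margin tends to $d^2/2$ and $\mathcal A_w\to0$.

In either case there is $\kappa'>\kappa$ such that, for every $\varepsilon>0$, some seed satisfies

$$\mathcal A\ge\kappa'\mathcal E,\qquad|\mathcal A_w|\le\varepsilon\mathcal E.\tag{12}$$

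### B. Superposition of Scales

Let $y_1,\dots,y_p$ be the distinct nonzero values of the seed. For $\mathbf k\in\mathbb Z^p$, put $t_{\mathbf k}=\prod_iy_i^{k_i}$. Glue the $N^p$ copies of the seed scaled by $t_{\mathbf k}$, for $\mathbf k\in\{1,\dots,N\}^p$.

Copy $\mathbf k$ contributes $q(y_i)$ at the value $t_{\mathbf k+\mathbf e_i}$. Group these contributions by the index $\mathbf l=\mathbf k+\mathbf e_i$. For each $\mathbf l\in\{2,\dots,N\}^p$, they sum to $\sum_iq(y_i)=\mathcal A_w$. Only $O(N^{p-1})$ other indices occur. By the triangle inequality, the glued network has $\sum_x|q(x)|$ at most $N^p|\mathcal A_w|+O(N^{p-1})$, where $\mathcal A_w$ refers to the seed.

Both $\mathcal E$ and $\mathcal A$ are multiplied by $N^p$. For large $N$ we obtain a *core* network with

$$\mathcal A\ge\kappa'\mathcal E,\qquad\sum_x|q(x)|\le2\varepsilon\mathcal E.\tag{13}$$

### C. Ladders

Put $\lambda=\sqrt{1-d}$, so that

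$$\lambda^2(w_++w_-)/2=w_-.\tag{14}$$

For $\tau\in\{-\frac12,\frac12\}$, let $x_k=1+\tau(1-\lambda^k)$. A ladder of depth $K\ge2$ has hubs $H_1,\dots,H_K$. Four passages leave $H_k$:

| Destination | Value | Flow | Weight |
|---|---|---|---|
| $H_k$ | $x_{k-1}$ | $\lambda^k/2$ | $w_+$ |
| $H_{k-1}$ | $x_{k-1}$ | $\lambda^k/2$ | $w_-$ |
| $H_{k+1}$ | $x_k$ | $\lambda^{k+1}/2$ | $w_-$ |
| $H_k$ | $x_k$ | $\lambda^k-\lambda^{k+1}/2$ | $w_-$ |

Here $H_0=o$, and $H_{K+1}$ means $H_K$. At $H_1$, replace the first two flows by $\lambda-\beta$ and $\beta$, for a small $\beta>0$. Add a passage from $o$ to $H_1$ with value $0$, flow $\beta$ and weight $w_-$.

Opposite passages between neighboring hubs have equal flows and weights. The ladder is therefore a balanced regular network. Each of the two values at $H_k$ carries flow $\lambda^k$, so $V(H_k)=(x_{k-1}+x_k)/2$.

For $1\le k<K$, consider the corridor edges of value $x_k$.

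- Those entering $H_k$ have weighted flow $w_-\lambda^k$ and $D=(x_k-x_{k-1})/2$.
- Those entering $H_{k+1}$ have weighted flow $\lambda^{k+1}(w_++w_-)/2$ and $D=-\lambda(x_k-x_{k-1})/2$.

By (14), $r(x_k)=0$. At the two ends,

$$r(x_K)=O(\lambda^{2K}),\qquad r(1)=w_-\beta-\tfrac12w_+(\lambda-\beta)\tau(1-\lambda).$$

Fix $\beta$ so small that $r(1)$ has the sign of $-\tau$. Multiply all flows by a constant, independent of $K$, so that $r(1)=\pm1$. Either sign is available through the choice of $\tau$. For all $K$, the total flow and the values are bounded, and $\mathcal E\le c_0$, where $c_0$ depends only on $w_-$ and $w_+$.

### D. Cancelling the Residual

Choose $\varepsilon$ in (12) so that $\kappa'/(1+2c_0\varepsilon)>\kappa$, and fix the core. For each $x$ with $q(x)\ne0$, take the ladder with $r(1)=-\operatorname{sign}q(x)$. Scale it by $x$, multiply its flows by $|q(x)|$, and glue it to the core. This cancels the core's residual at $x$.

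By (13), $\mathcal E$ grows by a factor of at most $1+2c_0\varepsilon$, while $\mathcal A$ does not decrease. Next glue the result to its own copy scaled by $-1$, which cancels $r(0)$. Finally, divide all values by a constant so that $|f|\le1$. We have a regular network with

$$\mathcal A\ge\kappa''\mathcal E,\qquad\sum_x|r(x)|=O(\lambda^{2K}),\tag{15}$$

for some $\kappa''>\kappa$. It is balanced if the seed is. From here on, all constants are independent of $K$ and $n$.

At least one ladder is present. To see this, take a core value $x$ of largest magnitude. On edges of value $x$ we have $xD\ge0$. If $q(x)=0$, all these edges have $D=0$, so they lead only to edges of value $x$. This is impossible, because the root is reachable.

### E. Two MDPs with Opposite Critic Coefficients

Fix $\chi\in(0,1)$ with $\kappa''(1-\chi)/(1+\chi)\ge\kappa$, and put $\theta=\chi/4$. Define MDPs $\mathcal M_+$ and $\mathcal M_-$ by modifying every corridor $v$, with outgoing edge $e$, as follows.

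With probability $1-\chi$, the chain follows $e$. With probability $\chi$, it enters a *toll* state $(v,y)$, where $y\in\{-1,1\}$ has mean

$$\pm\theta\,\frac{1-\chi}{\chi}\,D(e)\in[-\tfrac12,\tfrac12]\quad\text{in }\mathcal M_\pm.$$

A toll state has one action, has cost $y$, and returns to $v$. It inherits the value and weight of $e$. All other costs are zero.

Up to normalization, hub edges keep their stationary masses. Corridor $v$ has mass $F(e)/(1-\chi)$, and its two tolls have total mass $F(e)\chi/(1-\chi)$. Thus $\mathcal A$ is unchanged and $\mathcal E$ grows by a factor of at most $(1+\chi)/(1-\chi)$. The margin is at least $\kappa$. Conservation of weighted flow is preserved when it held before.

Apply the completion of Appendix C to these masses. Use a total loop flow that is independent of $K$ and large enough to give the root stationary probability at least $3/4$. The loops are the same for both signs.

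We claim that

$$Q_\pm=C\pm\theta f$$

satisfies $Q_\pm(z)=C(z)+\mathbb E[Q_\pm(z')\mid z]$ in $\mathcal M_\pm$. At hubs this follows from $D=0$, and at tolls it is immediate. At a corridor,

$$\mathbb E[Q_\pm(z')\mid z]=\pm\theta\big[(1-\chi)(f-D)+\chi f+(1-\chi)D\big]=\pm\theta f.$$

Taking stationary means gives $J=0$. Assumptions 1 and 2 therefore hold with $f_{\mathbf 0}=C$, $\phi=f$ and $\omega^\star=\pm\theta$.

### F. Mixing Time

From a ladder hub $H_k$ with $k\ge2$, the next hub is lower with probability $1/4$ and higher with probability at most $\lambda/4$. Descending one level thus takes at most $4/(1-\lambda)$ passages in expectation. Each passage has bounded expected duration, and $H_1$ leads to the root with a fixed positive probability. The core does not depend on $K$. Hence the expected time to reach the root is $O(K)$ from every state.

Let $P_\pi$ be the state kernel, and use $\sigma$ also for the stationary state law. Stationarity gives

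$$\sigma(o)\big(1-P_\pi^t(o,o)\big)\le1-\sigma(o),$$

so $P_\pi^t(o,o)\ge2/3$ for every $t$. By Markov's inequality, there is $T=O(K)$ with $P_\pi^T(s,o)\ge1/3$ for all $s$. The distance to stationarity after $jT$ steps is then at most $(2/3)^j$. The mixing time is $O(K)$.

### G. Indistinguishability

Give each state a *type*. A corridor's type is its value $x$, a toll's type is $(x,y)$, and each hub is its own type.

Consider the types and actions in one transition drawn from $\mu$. The sign affects only moves from corridor type $x$ to toll type $(x,y)$ and back. The unnormalized mass of each such move is a term that does not depend on the sign, plus $\pm y\theta r(x)/2$. Here we use regularity, which ensures that hub edges do not contribute to $r$. By (15), the two laws differ by $O(\lambda^{2K})$ in total variation.

Now replace each corridor and toll by $M$ copies. Each entry to such a state selects a fresh uniform copy. Within each type, assign public names to all copies by a uniformly random bijection. The family of instances consists of both signs and all these bijections. Copying changes neither the assumptions nor the mixing bound. The cost, the feature, $\pi$ and the old policy depend only on types and actions, so they are common to the family.

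A sample of $n$ transitions can be generated in the original MDP and then given $2n$ independent copy indices. These are distinct except with probability at most $2n^2/M$. Given that they are distinct, the observed names are uniformly random distinct names within their types. They then carry no further information.

After averaging over bijections, the sample laws for the two signs are therefore within

$$2n^2/M+O(n\lambda^{2K})$$

in total variation. Taking $M=20n^2$ and a suitable $K=O(\log n)$ makes this at most $1/5$. Every test of the sign then errs with probability at least $2/5$ on some instance. Claim 1 also follows.

Fix the hub $H_1$ of one ladder, and let $z_1,z_2$ be its first and fourth actions. Their stationary masses are at least a constant $p_0>0$, and their values differ by a nonzero constant. Hence

$$Q_\pm(z_1)-Q_\pm(z_2)=\pm g$$

for a constant $g\ne0$.

The sign of $\hat f(z_1)-\hat f(z_2)$ is a test. Whenever it errs, $\min_y\|\hat f-Q-y\|^2\ge p_0g^2/2$. This proves claim 2.

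For claim 3, obtain $\pi_1$ from $\pi$ by moving probability $p_0/2$ from $z_2$ to $z_1$ at this hub, and put $\pi_0=2\pi-\pi_1$. The policy gradient identity gives

$$\frac{dJ}{d\rho}\Big|_{\rho=1/2}=\sum_s\sigma(s)\sum_a(\pi_1-\pi_0)(a\mid s)\,Q_\pm(s,a)=\pm\sigma(H_1)\,p_0\,g.$$

Its magnitude is bounded below, and determining its sign is the same test. ∎

## Appendix E: Proof of Proposition 1

Let $h=\sqrt{1-\gamma^2}$ and normalize $\|f\|=1$. Put $k=\mathbb E[f(z)(f(z)-\gamma f(z'))]$, so $k\ge1-\gamma$. By stationarity,

$$\|f(z)-\gamma f(z')\|^2=2k-h^2\le k^2/h^2.$$

Cauchy–Schwarz and (5) show that the mixed form is at least $w_0k(1-\delta/h)$. This proves the first claim.

For the converse, choose $h<d<\delta$. Use the path network with the same weights and with values $f_j=\alpha^{|j|}$, where $\alpha=\gamma/(1+h)$. Then $f_j-\gamma f_{j+1}$ equals $-hf_j$ for $j<0$ and $hf_j$ for $0\le j<L$. As $L\to\infty$, the unnormalized mixed form tends to

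$$\frac{h\,(w_--\alpha^2w_+)}{1-\alpha^2}.$$

This is negative because

$$\alpha^2=\frac{1-h}{1+h}>\frac{1-d}{1+d}=\frac{w_-}{w_+}.$$

Completing the network for a large $L$ gives the required instance. ∎
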